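# Damped Subgradient Gliding: Optimal Rates at Every Iterate under Arbitrary Boundary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient gliding method of Zhu, Zhang and Xia has ergodic error $\mathcal O(\max_{s\le t}\|g_s\|/\sqrt t)$, which gives a rate only if the growth of the subgradients along the run is assumed. We introduce a damped gliding method that replaces this maximum by a quantity that is never larger and is bounded for every convex function. With one subgradient and one projection per step, the method also attains $\mathcal O(1/\sqrt t)$ at *every iterate*, provided subgradients grow no faster than the inverse square of the distance to the boundary. This threshold is sharp, even for randomized methods. More generally, we determine the optimal deterministic rate at every iterate, up to absolute constants, for every boundary growth profile and for both convex and strongly convex objectives. Without a growth bound, no deterministic first-order method makes the values of its iterates converge to the minimum, already in the plane.

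## 1 Introduction

Consider the problem
$$f^*=f(x^*)=\min_{x\in\mathcal X}f(x),$$
where $\mathcal X\subset B(x^*,R)\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ is convex and finite on $\operatorname{int}\mathcal X$. Balls are closed and Euclidean, and $P$ denotes the projection onto $\mathcal X$. Since $f$ may have no subgradient on the boundary, Zhu, Zhang and Xia [1] proposed the subgradient gliding method (SGM)
$$x_{s+1}=(1-\beta_s)x_s+\beta_sP(x_s-\alpha_sg_s),\qquad g_s\in\partial f(x_s),$$
whose iterates stay interior when $0<\beta_s<1$.

### 1.1 Recent Advances on Non-Lipschitz Subgradient Methods

Take $0<c\le\beta_s<1$ and, for a fixed $\zeta\in[0,1]$, the step sizes of [2],
$$\alpha_s=\frac{R}{s^{\zeta/2}\max_{j\le s}\|g_j\|j^{(1-\zeta)/2}}.\tag{1}$$
The main non-Lipschitz guarantee of [1, Theorem 3.3] is
$$f\left(\frac{\sum_{s\le t}\beta_sx_s}{\sum_{s\le t}\beta_s}\right)-f^*\le\frac{3R}{2c\sqrt t}\max_{s\le t}\|g_s\|.\tag{2}$$

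For the *best* iterate, Lipschitz continuity is known to be unnecessary. Building on Shor's normalized method, Grimmer [3] proved rates that depend only on the growth of $f$ around a minimizer. The radial methods of Renegar [4] and Grimmer [5] attain $\mathcal O(1/\sqrt t)$ for general convex functions, using an interior ball and a line search.

Rates for the *last* iterate have required stronger assumptions. For Lipschitz functions, Nesterov and Shikhman [6] obtained the optimal rate along the whole sequence of test points; see also Cutkosky [7]. The projected subgradient method attains that rate at a known horizon [8], but no predetermined step sizes attain it at all times [9]. Kovalev [10] and Kovalev and Malinovsky [11] proved last-iterate rates when $\|g\|$ is bounded by a function of $f(x)-f^*$. Their condition makes $f$ Lipschitz on every level set, so it excludes all three examples in [1].

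### 1.2 Boundary Growth and the Remaining Limitation

The bound (2) concerns an average, and it contains a quantity that the analysis does not control. Section 7 of [1] asks for a classification of convex functions by subgradient growth that identifies the maximal regime of convergence. Last-iterate guarantees are listed as future work in its conclusion. We address both problems.

Fix $e\in\operatorname{int}\mathcal X$, and let $r,V>0$ satisfy
$$B(e,r)\subset\mathcal X,\qquad f-f^*\le V\ \text{ on }B(e,r).$$
Such numbers exist for every $f$. Put $K=V/r$ and $\kappa=R/r\ge1$. We measure growth at the boundary by the *profile*
$$H_f(\lambda)=\max_{x\in\mathcal X_\lambda}f(x)-f^*,\qquad \mathcal X_\lambda=(1-\lambda)\mathcal X+\lambda e,\quad 0<\lambda\le1,$$
which is finite and nonincreasing.

Subgradient growth controls the profile. Write $d(x)=\operatorname{dist}(x,\partial\mathcal X)$, and suppose that for some $\gamma\ge0$,
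$$\|g\|\le L\,(R/d(x))^{\gamma}\quad\text{for all }x\in\operatorname{int}\mathcal X,\ g\in\partial f(x).\tag{3}$$
Since $d((1-u)x+ue)\ge ur$, integration along the segment from $e$ gives
$$H_f(\lambda)\le V+2RL\kappa^\gamma\int_\lambda^1u^{-\gamma}\,du.\tag{4}$$

A *first-order method* knows $\mathcal X$ and $e$. It queries interior points $x_1,x_2,\dots$ and receives $f(x_s)$ and one subgradient $g_s$, whose selection is part of the instance. Its *iterates* are all the points it queries. A guarantee at every iterate therefore cannot be met by reporting an average or a best point.

### 1.3 Our Contributions: Damped Gliding Method

*Limits of gliding (Section 2).* For convex functions from $[0,1]$ to $[0,1]$, SGM with (1) has worst-case ergodic error $\Omega(1/\sqrt{\log t})$ and last-iterate error $\Omega(1)$. Moreover, no deterministic method achieves $f(x_t)\to f^*$ for all convex $f$.

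*A stronger guarantee (Section 3).* Knowing only $R$, the damped gliding method (DGM) satisfies (2) with the maximum replaced by an always bounded quantity. Every iterate has error $\mathcal O(1/\sqrt t)$ if $H_f(\lambda)=\mathcal O(1/\lambda)$. This covers all bounded convex functions and all examples of [1].

*A sharp classification (Sections 4–6).* We prove matching upper and lower bounds for every profile. Under (3), the optimal dimension-free rates of deterministic methods are as follows.

| Objective and criterion | $\gamma<1$ | $1<\gamma\le2$ | $\gamma>2$ |
|---|---|---|---|
| Convex, every iterate | $t^{-1/2}$ | $t^{-1/2}$ | $t^{-1/\gamma}$ |
| Convex, mean error of the iterates | $t^{-1/2}$ | $t^{-1/2}$ | $t^{-2/(2+\gamma)}$ |
| Strongly convex, every iterate | $t^{-1}$ | $t^{-1/\gamma}$ | $t^{-1/\gamma}$ |

The middle row is also optimal among randomized methods.

## 2 Worst-Case Behavior without Growth Control

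We first show that the maximum in (2) reflects the actual behavior of the method.

**Theorem 2.1.** *Run SGM on $[0,1]$ with $R=1$, $x_1=1/2$, step sizes (1) and $\beta_s\equiv\beta\in(0,1)$. For every large $t$, some convex $f:[0,1]\to[0,1]$ gives $f(x_t)-f^*\ge\beta/4$. Another such function gives $f(\frac1t\sum_{s\le t}x_s)-f^*\ge c_\beta/\sqrt{\log t}$, where $c_\beta>0$ depends only on $\beta$.*

*Proof.* On the function $x\mapsto x$, the iterates satisfy $x_{s+1}=x_s-\beta\min\{x_s,s^{-1/2}\}$. Since $\sum s^{-1/2}=\infty$, we have $x_s\le s^{-1/2}$ infinitely often. For large $s$ this inequality propagates, so eventually $x_{s+1}=(1-\beta)x_s$.

For large $m$, put $a=(1-\beta/2)x_{m-1}$ and $f(x)=\max\{x,\,1-(1-a)x/a\}$. Then $f^*=a$, and the first $m$ iterates are unchanged. Hence
$$f(x_m)-f^*=(1-a)(1-x_m/a)\ge\beta/4 .$$
Taking $m=t$ proves the first claim.

For the second, let $m=\mathcal O(\log t)$ be the first index with $x_{m-1}\le t^{-2}$. Then $g_m\le-(t^2-1)$ and $\alpha_m|g_m|=m^{-1/2}$, so $x_{m+1}\ge\beta/\sqrt m$. All later steps have $\alpha_s\le1/(t^2-1)$ and $g_s\le1$. Thus $x_s\ge\beta/\sqrt m-2/t$ for $m<s\le t$. The claim follows from $f(x)-f^*\ge x-t^{-2}$. ∎

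For convergence of the iterates, some growth bound is unavoidable.

**Theorem 2.2.** *Let $\mathcal X=[0,1]\times[-1,1]$. For every deterministic first-order method, there is a closed convex $f:\mathcal X\to[0,\infty]$, continuously differentiable on $\operatorname{int}\mathcal X$ and attaining $f^*=0$, such that $f(x_t)\not\to0$.*

*Proof.* Start with $f_0(x)=x(1)$, $I_0=\{0\}\times[-1,1]$ and $t_0=0$. Suppose that $t_k$ is defined and that $f_k\ge f_0$ vanishes on a nondegenerate closed segment $I_k\subset I_0$. Run the method on $f_k$. If $f_k(x_s)\not\to0$, we are done. Otherwise $x_s(1)\to0$.

Choose $0<\eta\le2^{-k-1}$ so that $C=[\eta,1]\times[-1,1]$ contains $x_1,\dots,x_{t_k}$. For the endpoints $p,q$ of $I_k$, put $C_p=\operatorname{conv}(C\cup\{p\})$ and $C_q=\operatorname{conv}(C\cup\{q\})$. The compact set $C_p\cap C_q$ does not meet the line $x(1)=0$. So there is a first time $t_{k+1}>t_k$ at which the iterate lies outside it, say outside $C_p$.

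Choose an affine function $\ell$ with $\ell<0$ on $C_p$ and $\ell(x_{t_{k+1}})\ge k+1$. Set $f_{k+1}=f_k+\max\{\ell,0\}^2$. Let $I_{k+1}\subset I_k$ be a nondegenerate closed segment containing $p$ on which $\ell\le0$. The first $t_{k+1}$ queries are the same for $f_k$ and $f_{k+1}$.

If the construction never stops, let $f=\sup_kf_k$. This function is closed and convex, and it vanishes on $\bigcap_kI_k\ne\emptyset$. Near any interior point, only finitely many added terms are nonzero. The terms added after $f_k$ vanish near $x_1,\dots,x_{t_k}$. Hence the run on $f$ has the same queries, and $f(x_{t_k})\ge k^2$. ∎

## 3 Damped Gliding Method for Convex Functions

Given $p_0=z_1\in\operatorname{int}\mathcal X$ and $W_0\ge0$, DGM iterates
$$
\left\{\begin{aligned}
v_s&=(1-\lambda_s)z_s+\lambda_se,\\
x_s&=(1-\beta_s)p_{s-1}+\beta_sv_s,\qquad g_s\in\partial f(x_s),\\
W_s&=W_{s-1}+w_s,\qquad p_s=p_{s-1}+\frac{w_s}{W_s}(v_s-p_{s-1}),\\
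z_{s+1}&=P\big(z_s-\alpha_s(1-\lambda_s)w_sg_s\big).
\end{aligned}\right.
$$
The iterate $x_s$ glides from the *base point* $p_{s-1}$ toward $v_s$. The weight $w_s$ is chosen after $g_s$ is seen, and it decides how much of the glide the base point keeps.

The ingredients have precedents. Querying at an average comes from [6, 7], and shrinking the domain from [12]. Reducing a trial weight after the oracle call is the momentum damping of Carmon et al. [13]. Inverse-norm weights and harmonic means appear in [14]. Comparison with an interior ball goes back to [15] and underlies [4, 5].

Write $\delta_s=f(p_s)-f^*$ and $\Delta=f(e)-f^*\le V$.

**Theorem 3.1.** *Suppose that*

- **(D1)** *$\alpha_s>0$ is nonincreasing and $0<\lambda_s\le1$;*
- **(D2)** *$w_s>0$ and $w_s/W_s\le\beta_s\le1$.*

*Then all $x_s$ and $p_s$ are interior, $p_t$ is a weighted average of $p_0,x_1,\dots,x_t$, and*
$$f(x_s)-f^*\le\delta_{s-1}+\beta_sH_f(\lambda_s).\tag{5}$$
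*Moreover, let $\sigma\in[0,1]$, $u=(1-\sigma)x^*+\sigma e$ and $D\ge\max_{s\le t}\|z_s-u\|$. Then*
$$
\begin{aligned}
W_t\delta_t\le{}&W_0\delta_0+\Delta\sum_{s\le t}\lambda_sw_s+\sigma\sum_{s\le t}(1-\lambda_s)w_s(V-r\|g_s\|)\\
&+\frac{D^2}{2\alpha_t}+\sum_{s\le t}\frac{\alpha_s}2(1-\lambda_s)^2w_s^2\|g_s\|^2 .
\end{aligned}\tag{6}
$$
*If $\alpha_s$ is constant, it suffices that $D\ge\|z_1-u\|$.*

*Proof.* We have $v_s\in\mathcal X_{\lambda_s}\subset\operatorname{int}\mathcal X$. Also $p_s=(1-\pi_s)p_{s-1}+\pi_sx_s$, where $\pi_s=w_s/(W_s\beta_s)\in(0,1]$. The first assertions and (5) follow by induction and convexity.

Let $\ell_s(y)=f(x_s)+g_s^T(y-x_s)\le f(y)$. Then
$$f(x_s)=\ell_s(x_s)\le(1-\beta_s)f(p_{s-1})+\beta_s\ell_s(v_s).$$
Combining this with $f(p_s)\le(1-\pi_s)f(p_{s-1})+\pi_sf(x_s)$ gives
$$W_s\delta_s-W_{s-1}\delta_{s-1}\le w_s(\ell_s(v_s)-f^*)\le\lambda_sw_s\Delta+(1-\lambda_s)w_s(\ell_s(z_s)-f^*).\tag{7}$$
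Maximizing $\ell_s$ over $B(e,r)$ shows that
$$\ell_s(e)+r\|g_s\|\le f^*+V.\tag{8}$$
Since also $\ell_s(x^*)\le f^*$, we obtain
$$\ell_s(z_s)-f^*\le\sigma(V-r\|g_s\|)+g_s^T(z_s-u).$$
Nonexpansiveness of $P$ gives
$$(1-\lambda_s)w_sg_s^T(z_s-u)\le\frac{\|z_s-u\|^2-\|z_{s+1}-u\|^2}{2\alpha_s}+\frac{\alpha_s}2(1-\lambda_s)^2w_s^2\|g_s\|^2 .$$
Substitute these two inequalities into (7) and sum. By (D1), the distance terms total at most $D^2/(2\alpha_t)$. ∎

The negative term in (6) limits how often large subgradients can occur. The next design uses it without knowing $r$, $V$ or $H_f$.

**Theorem 3.2 (An adaptive design).** *Fix $\theta\in(0,1]$. Take $p_0=z_1=e$, $W_0=\Lambda_0=0$, and*
$$\alpha_s=\frac R{\sqrt s},\quad\beta_s=\frac2{s+1},\quad\lambda_s=\frac\theta{\sqrt s},\quad w_s=\frac1{\max\{\|g_1\|,\|g_s\|,\Lambda_{s-1}/2\}},\quad\Lambda_s=\frac s{W_s}.$$
*Assume $g_1\ne0$, since otherwise $x_1=e$ is optimal. Then, for every $t\ge1$,*
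$$f(p_t)-f^*\le\Big(\frac32+2\theta\Big)\frac{R\Lambda_t}{\sqrt t},\tag{9}$$
$$f(x_{t+1})-f^*\le\Big(\frac32+2\theta\Big)\frac{R\Lambda_t}{\sqrt t}+\frac{2}{t+2}H_f\Big(\frac\theta{\sqrt{t+1}}\Big),\tag{10}$$
*where*
$$\Lambda_t\le\max_{s\le t}\|g_s\|\qquad\text{and}\qquad\Lambda_t\le\max\Big\{64K,\ \frac{2(160\kappa)^3\|g_1\|}{\sqrt{t+1}}\Big\}.\tag{11}$$

*Proof.* We have $w_1/W_1=1=\beta_1$. For $s\ge2$, the inequality $w_s\le2W_{s-1}/(s-1)$ is equivalent to $w_s/W_s\le\beta_s$. Thus Theorem 3.1 applies.

Note that $w_s\|g_s\|\le1$ and $w_s\Delta\le w_sR\|g_1\|\le R$. Taking $\sigma=0$ and $D=R$ in (6) gives $W_t\delta_t\le(\frac32+2\theta)R\sqrt t$, which is (9). Then (5) gives (10). Since $\Lambda_t$ is the harmonic mean of $1/w_1,\dots,1/w_t$, the first bound in (11) follows by induction.

For the second bound, take $\sigma=1$ and $D=2R$ in (6). Since $\delta_t\ge0$,
$$r\sum_{s\le t}(1-\lambda_s)w_s\|g_s\|\le VW_t+3R\sqrt t .$$
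Hence $\sum_{s\le t}w_s\|g_s\|\le KW_t+5\kappa\sqrt t$.

Call $s$ *regular* if $1/w_s\in\{\|g_1\|,\|g_s\|\}$. By (8), $\|g_1\|\le K$, so each regular index satisfies $w_s(K+\|g_s\|)\ge1$. The number $U_t$ of regular indices up to $t$ therefore satisfies
$$U_t\le2KW_t+5\kappa\sqrt t.\tag{12}$$
At every other index, $W_s=W_{s-1}(s+1)/(s-1)$.

We now use induction on $t$. If $t\le(160\kappa)^2$, the claim follows from $\Lambda_t\le t\|g_1\|$. It remains to treat the case $t>(160\kappa)^2$ and $\Lambda_t>64K$. Here (12) gives $U_t\le t/16$. Put $m=\lfloor(t-1)/2\rfloor$ and
$$Q_s=\frac{W_s}{s(s+1)}=\frac1{(s+1)\Lambda_s}.$$
A nonregular step leaves $Q_s$ unchanged. A regular step with $s>m$ multiplies it by at least $1-2/(s+1)\ge1-4/t$. Hence $Q_t\ge(1-4U_t/t)Q_m\ge\frac34Q_m$. Since $(m+1)/(t+1)\le\frac12$,
$$\Lambda_t\le\frac43\,\frac{m+1}{t+1}\Lambda_m\le\sqrt{\frac{m+1}{t+1}}\,\Lambda_m .$$
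The induction hypothesis at $m$ finishes the proof. ∎

**Remark 3.1.** Given $c<1$, choose $\theta\le\frac34(1/c-1)$. Then (9) and (11) imply the bound (2) along the run of DGM. They also give $f(p_t)-f^*=\mathcal O(1/\sqrt t)$ for every convex $f$. By (10), the whole sequence $f(x_t)-f^*$ has this rate whenever $H_f(\lambda)=\mathcal O(1/\lambda)$.

## 4 Damped Gliding Method for a Prescribed Growth Profile

Fix $R,r,V$, a modulus $\mu\ge0$, and any nonincreasing $H:(0,1]\to[V,\infty)$. Let $\mathcal F_\mu(H)$ be the class of instances with these parameters, in all dimensions, for which $f$ is $\mu$-strongly convex and $H_f\le H$. Methods may now depend on the class. Define
$$\omega_t=\min\Big\{\frac{KR}{\sqrt t},\frac{K^2}{\mu t}\Big\},\qquad\phi_t=\inf_{0<\lambda\le1}\Big\{\lambda V+\frac{H(\lambda)}t\Big\},\qquad\psi_t=\inf_{0<\lambda\le1}\Big\{\lambda V+\frac{\kappa^2H(\lambda)}{\lambda^2t^2}\Big\},$$
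with $1/0=\infty$. We use the standard device of restarting whenever the target error is halved. The next lemma describes one stage.

**Lemma 4.1.** *Let $p_0=z_1\in\operatorname{int}\mathcal X$ satisfy $\delta_0\le\epsilon$, where $0<\epsilon\le V$. Put*
$$\lambda=\frac\epsilon{8V},\qquad M=32K^2\min\Big\{\frac{R^2}{\epsilon^2},\frac1{\mu\epsilon}\Big\}.$$
*For an integer $N\ge M$, let $K'=KN/M$, and run $20N$ steps of DGM with*
$$W_0=N,\quad\beta_s=\frac1N,\quad\lambda_s=\lambda,\quad\alpha_s=\frac{\lambda r}{K'},\quad w_s=\frac{K'}{K'+\|g_s\|}.$$
*Then:*

1. *$\delta_s\le\frac32\epsilon$ throughout, and $\delta_{20N}\le\frac12\epsilon$.*
2. *Every iterate satisfies $f(x_s)-f^*\le\frac32\epsilon+H_f(\lambda)/N$.*
3. *If $\mu=0$, at most $260M$ iterates have error greater than $2\epsilon$.*

*Proof.* Conditions (D1) and (D2) hold. Apply (6) with $\sigma=\lambda$, so that $f(u)-f^*\le\epsilon/8$. We always have $\|p_0-u\|\le2R$. If $\mu>0$, strong convexity also gives $\|p_0-u\|\le(\sqrt2+\frac12)\sqrt{\epsilon/\mu}$. We may therefore take
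$$D^2=4\min\{R^2,\epsilon/\mu\}=\frac{M\epsilon^2}{8K^2},\qquad\text{so that}\qquad \frac{D^2}{2\alpha_t}=\frac{N\epsilon}2 .$$
Since $\alpha_sw_s\|g_s\|\le\lambda r$ and $(1-\lambda)\lambda r/2\ge\epsilon/(20K)$, inequality (6) yields
$$W_t\delta_t\le\frac32N\epsilon+\sum_{s\le t}w_s\Big(\frac\epsilon4-\frac{\epsilon\|g_s\|}{20K}\Big).\tag{13}$$
As $K'\ge K$, we have $w_s(K+\|g_s\|)\ge K$. Subtracting $W_t\epsilon/2$ from (13) gives
$$W_t(\delta_t-\epsilon/2)\le\epsilon\,(N-t/20).$$
This proves part 1, because $W_t\ge N$. Part 2 follows from (5).

For part 3, take $t=20N$ in (13) and use $\delta_t\ge0$ and $w_s\le1$. This gives $\sum_sw_s\|g_s\|\le130KN=130MK'$. An index with $\|g_s\|\ge K'$ contributes at least $K'/2$ to this sum, so there are at most $260M$ of them. At every other index,
$$f(x_s)-f(p_{s-1})\le\|g_s\|\|x_s-p_{s-1}\|\le\frac{2RK'}N=\frac{\epsilon^2}{16KR}\le\frac\epsilon{16}.\qquad∎$$

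**Theorem 4.1.** *There is an absolute constant $C$ with the following properties.*

1. *Restarted DGM, with no knowledge of the horizon, satisfies on $\mathcal F_\mu(H)$*
$$f(x_t)-f^*\le C(\omega_t+\phi_t)\qquad\text{for all }t\ge1.$$
2. *For each horizon $t$, a restarted DGM satisfies on $\mathcal F_0(H)$*
$$\frac1t\sum_{s\le t}(f(x_s)-f^*)\le C\min\{V,\ \omega_t+\psi_t\}.$$

*Proof.* Stage $k=0,1,\dots$ applies Lemma 4.1 with $\epsilon_k=2^{-k}V$. Stage $0$ starts at $e$, and each later stage starts at the final base point of the preceding one. Write $M_k$ and $\lambda^{(k)}$ for its parameters, and put $H_k=H(\lambda^{(k)})$.

We take $N_k=\lceil n_k\rceil$, where both choices of $n_k$ below satisfy $n_k\ge2$ and $n_{k+1}\ge2n_k$. Stages $0,\dots,k$ then contain at most $60n_k$ iterates in total.

*Part 1.* Let $n_k=M_k+2H_k/\epsilon_k$. If iterate $t$ belongs to stage $k$, its error is at most $2\epsilon_k$, and $t\le60n_k$. So one of two cases holds.

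- If $t\le120M_k$, then $\epsilon_k\le3840\,\omega_t$.
- Otherwise $\epsilon_k\le240H_k/t$. For $\lambda\le\lambda^{(k)}$ this gives $\epsilon_k\le240H(\lambda)/t$. For $\lambda\ge\lambda^{(k)}$ we have $\epsilon_k\le8\lambda V$. Hence $\epsilon_k\le240\phi_t$.

*Part 2.* Let $n_k=M_k+\sqrt{M_kH_k/\epsilon_k}$, so that $n_{k+1}\ge2^{3/2}n_k$. Let $k$ be the first stage that cannot be completed within $t$ queries. Run stages $0,\dots,k-1$, and make all remaining queries at the current base point, whose error is at most $\epsilon_k$.

By Lemma 4.1, the total error in stage $j$ is at most
$$40N_j\epsilon_j+260M_jH_j/N_j\le300N_j\epsilon_j\le450n_j\epsilon_j .$$
The numbers $n_j\epsilon_j$ grow by a factor of at least $\sqrt2$, and $20n_{k-1}\le t$ if $k\ge1$. The mean error is therefore at most $160\epsilon_k\le160V$.

Again $t\le60n_k$, and now $M_k=\kappa^2/(2(\lambda^{(k)})^2)$. Thus either $\epsilon_k\le3840\,\omega_t$, or
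$$\epsilon_k\le\frac{7200\,\kappa^2H_k}{(\lambda^{(k)})^2t^2}.$$
In the second case, the comparison used in part 1 gives $\epsilon_k\le7200\psi_t$. ∎

**Remark 4.1.** Part 1 of Lemma 4.1 does not involve $H_f$. Run the first schedule with $H\equiv V$. Since $\mu r^2\le2V$, we have $\phi_t=V/t\le2\omega_t$. So the base points have error $\mathcal O(K^2/(\mu t))$ for *every* $\mu$-strongly convex function. Given a valid $V$, this replaces the factor $\max_s\|g_s\|^2$ in [1, Theorem 4.1] by $K^2$.

## 5 Matching Lower Bounds

In Sections 5 and 6, the lower bounds assume $R\ge5r$ and $\mu\le V/(9r^2)$. Up to constants these conditions are automatic, since a nonempty class has $R\ge r$ and $\mu\le2V/r^2$.

**Theorem 5.1 (Every iterate).** *For a deterministic first-order method, let $E_t$ be the supremum of $f(x_t)-f^*$ over $\mathcal F_\mu(H)$. Then $E_t\ge(\omega_t+\phi_t)/63$ for infinitely many $t$.*

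*Proof.* We show that $E_t\ge\omega_t/32$ for all large $t$, and that $E_t>\phi_t/31$ infinitely often.

*The term $\omega_t$.* We use the resisting oracle of [15] in $\mathbb R^t$, with $e=0$. At query $s$, choose an unused coordinate $i_s$ maximizing $|x_s(i_s)|$, and a sign $\xi_s$ with $\xi_sx_s(i_s)\ge0$. Put $h(x)=\max_{s\le t}\xi_sx(i_s)$, and select the gradient of the first active piece. The answer at $x_s$ depends only on the first $s$ choices, and $h(x_t)\ge0$.

- If $\mu=0$, take $f=\frac K2h$ on $B(0,R/2)\cap[-r,r]^t$. For large $t$, $f^*=-KR/(4\sqrt t)$.
- If $\mu>0$, take $f=\frac K4h+\frac\mu2\|x\|^2$ on $B(0,r)$. For large $t$, $f^*=-K^2/(32\mu t)$.

Both functions have oscillation at most $V$, so they belong to the class. In both cases $f(x_t)\ge0$.

*The term $\phi_t$.* Rescale so that $r=1/2$, and take $\mathcal X=[0,3/2]$ and $e=1$. Then $\mathcal X_\lambda\subset[\lambda,3/2]$. For $0<a\le1/2$, let
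$$f_0(x)=\frac{Vx}3+\frac{2Vx^2}9,\qquad f_a(x)=f_0(x)+\frac34H(a)\max\Big\{1-\frac xa,0\Big\}.$$
These functions are nonnegative and $\mu$-strongly convex. For $x\ge a$ we have $f_a=f_0\le V$. For $0<x<a$ we have $f_a(x)\le H(a)\le H(x)$. So all of them belong to $\mathcal F_\mu(H)$. Since $f_0'\le5V/9$ on $[0,1/2]$, for $x<a$,
$$f_a(x)-f_a^*\ge f_a(x)-f_a(a)\ge\tfrac13H(a)(1-x/a).$$

Run the method on $f_0$, and let $m_s=\min\{1/2,x_1,\dots,x_s\}>0$. Then $m_s\le3E_s/V$. If $a<m_{s-1}$, the method makes the same $s$-th query on $f_a$. Letting $a$ increase to $\min\{b,m_{s-1}\}$ gives, for every $0<b\le1/2$,
$$E_s\ge\frac{H(b)}{3b}\big(\min\{b,m_{s-1}\}-\min\{b,m_s\}\big).\tag{14}$$

Suppose that $E_s\le c\phi_s$ for all $s\ge t_0$, where $c=1/31$. By definition, $\phi_s>0$, $\phi_s\to0$, and $s\phi_s$ is nondecreasing. For $s>t_0$, it follows that
$$Vm_{s-1}\le3c\phi_{s-1}\le\phi_s/2.$$
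Taking $\lambda=m_{s-1}$ in the definition of $\phi_s$ then gives $H(m_{s-1})\ge s\phi_s/2$. Now (14) with $b=m_{s-1}$ yields
$$1-\frac{m_s}{m_{s-1}}\le\frac{6c}s\le\frac1{2s}.$$
So $\sqrt s\,m_s$ is eventually nondecreasing, and hence $s^{3/4}\phi_s\to\infty$.

There are therefore arbitrarily large $t$ with $s^{3/4}\phi_s\le t^{3/4}\phi_t$ for all $s\le t$. For these, $\sum_{s\le t}\phi_s\le4t\phi_t$. Choose one so large that $t>t_0$ and $b:=6c\phi_t/V\le m_{t_0}$. Since $m_t\le b/2$, summing (14) over $t_0<s\le t$ gives $H(b)/6\le4ct\phi_t$. Thus
$$\phi_t\le bV+H(b)/t\le30c\phi_t<\phi_t,$$
a contradiction. ∎

The next bound allows randomization and a known horizon. It hides many steep pieces at independent random depths.

**Theorem 5.2 (Mean error).** *There is an absolute constant $c>0$ such that, for every $t$ and every randomized first-order method,*
$$E:=\sup_{\mathcal F_0(H)}\ \mathbb E\,\frac1t\sum_{s\le t}(f(x_s)-f^*)\ \ge\ c\min\{V,\ \omega_t+\psi_t\}.$$

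*Proof.* We claim that whenever $0<\lambda\le1$ and $E\le\lambda V/64$,
$$\lambda^2\ge\frac{\kappa^2}{20t}\qquad\text{and}\qquad E\ge\frac{\kappa^2H(\lambda)}{640\lambda^2t^2}.\tag{15}$$
The first inequality rules out $E=0$. If $E\le V/64$, taking $\lambda=64E/V$ gives $\omega_t\le64\sqrt{20}\,E$ and $\psi_t\le704E$. So it suffices to prove (15).

*The instances.* Put
$$b=\lambda r,\qquad m=\Big\lfloor \frac{R^2}{4b^2}\Big\rfloor\ge\frac{\kappa^2}{5\lambda^2},\qquad S=\frac{H(\lambda)}{2b}\ge \frac K2,$$
and let
$$\mathcal X=\{(\tau,y)\in\mathbb R\times\mathbb R^m:\ \|y\|_\infty\le\tau\le4r,\ \|y\|\le R/4\},\qquad e=(3r,0).$$
This set contains $B(e,r)$ and has diameter at most $R$. Given signs $\xi_j$, depths $a_j\in[3b/4,b]$, and a nonempty $J\subset[m]=\{1,\dots,m\}$, define
$$h_J(\tau,y)=\max\Big\{0,\ \max_{j\in J}\big(a_j-\tau-\xi_jy(j)\big)\Big\},\qquad f_J=\frac K8\tau+Sh_J.$$
The oracle selects the first active piece in a fixed order.

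On $B(e,r)\cup\mathcal X_\lambda$ we have $h_J=0$ and $f_J\le V$. Everywhere, $0\le f_J\le H(\lambda)$. Hence $f_J\in\mathcal F_0(H)$.

Let $a_J=\max_{j\in J}a_j$. The point $(a_J/2,\xi a_J/2)$ is feasible and has $h_J=0$, so $f_J^*\le Ka_J/16$. Also $h_J\ge a_J-2\tau$ on $\mathcal X$. It follows that
$$f_J-f_J^*\ge\frac S2h_J\qquad\text{and}\qquad f_J-f_J^*\ge\frac K8\Big(\tau+h_J-\frac b2\Big).\tag{16}$$

*Each piece is found with constant probability.* Draw all $\xi_j$ and $a_j$ independently and uniformly. Use the same internal randomness for all runs of the method. Fix $i$ and put $J=[m]\setminus\{i\}$. Let $(\tau_s,y_s)$ be the run on $f_J$, which is independent of $(a_i,\xi_i)$, and set
$$q_s=\tau_s+\xi_iy_s(i)+h_J(\tau_s,y_s).$$

By Markov's inequality, with probability at least $1/2$ some iterate $s\le t$ of this run has error at most $\lambda V/32=Kb/32$. At the first such iterate, (16) gives $\tau_s+h_J(\tau_s,y_s)\le3b/4$. Conditionally on the run, $\xi_iy_s(i)\le0$ with probability at least $1/2$. So the event
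$$A_i=\Big\{\min_{s\le t}q_s\le3b/4\Big\}$$
has probability at least $1/4$.

On $A_i$, let $\nu_i\le t$ be the first index with $q_s<a_i$. Almost surely it exists, and $q_s>a_i$ at all earlier indices. The run on $f_{[m]}$ therefore has the same first $\nu_i$ queries. At query $\nu_i$, piece $i$ is the only active piece, and $h_{[m]}\ge a_i-q_{\nu_i}$.

In particular, the indices $\nu_i$ for different $i$ are distinct. Thus $t\ge\sum_i\mathbb P(A_i)\ge m/4$, which proves the first inequality in (15).

*The cost of finding a piece.* Condition on $q_1,\dots,q_t$, which are independent of $a_i$ and determine $A_i$. On $A_i$, these points divide $[3b/4,b]$ into at most $t$ intervals. Their lengths $l_j$ sum to $b/4$. The quantity $a_i-q_{\nu_i}$ is at least the distance from $a_i$ to the left end of its interval. By the Cauchy–Schwarz inequality, its conditional expectation is at least
$$\frac4b\sum_j\frac{l_j^2}2\ge\frac b{8t}.$$
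Apply (16) at the distinct times $\nu_i$ of the run on $f_{[m]}$. This gives
$$tE\ge m\cdot\frac14\cdot\frac S2\cdot\frac b{8t}=\frac{mH(\lambda)}{128t},$$
which proves the second inequality in (15). ∎

## 6 Discussions on the Maximal Regime of Convergence

We can now say exactly when the classical Lipschitz rates hold at every iterate.

**Corollary 6.1.**

1. *Some method has error $\mathcal O(1/\sqrt t)$ at every iterate, uniformly on $\mathcal F_0(H)$, if and only if $H(\lambda)=\mathcal O(1/\lambda)$. This remains true for the expected error of randomized methods.*
2. *For $\mu>0$, some deterministic method has error $\mathcal O(1/t)$ at every iterate, uniformly on $\mathcal F_\mu(H)$, if and only if $H$ is bounded.*
3. *Replace the condition $H_f\le H$ by (3), with a fixed $L\ge K$. Then the rates in the table of Section 1.3 are attained, and they are optimal in the sense of Theorems 5.1 and 5.2.*

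*Proof.* In part 1, sufficiency follows from Theorem 3.2, since $\|g_1\|\le K$. Conversely, the assumed rate gives mean error $\mathcal O(t^{-1/2})$, so $\psi_t=\mathcal O(t^{-1/2})$ by Theorem 5.2. Thus for each large $t$, some $\lambda=\mathcal O(t^{-1/2})$ satisfies $H(\lambda)=\mathcal O(\lambda^2t^{3/2})=\mathcal O(\sqrt t)$. Monotonicity of $H$ gives the claim.

Part 2 follows from Theorems 4.1 and 5.1, because $t\phi_t\to\sup H$.

In part 3, the upper bounds follow from (4) and Theorem 4.1. The instances giving $\omega_t$ in Theorem 5.1 are $K$-Lipschitz, and the same argument bounds the error of each of their first $t$ iterates. They satisfy (3) because $d(x)\le R$.

For the remaining lower bounds, let $\gamma>1$ and $H(\lambda)=V\lambda^{1-\gamma}$. Then $\phi_t\asymp t^{-1/\gamma}$ and $\psi_t\asymp t^{-2/(2+\gamma)}$. We check that the hard instances satisfy (3).

- For $f_a$, in the rescaled coordinates, $|g|\le V\le K$ if $x>a$. If $x\le a$, then $|g|\le Va^{-\gamma}\le Vd(x)^{-\gamma}$, and $R\ge1$.
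- For $f_J$, we have $\|g\|=K/8$ unless some piece $j\in J$ is active. In that case $d(x)\le\lambda r$ and $\|g\|\le K/8+\sqrt2S\le K\lambda^{-\gamma}$.

Finally, the first inequality in (15) uses only $S\ge K/2$. Taking $S=K/2$ there gives $K$-Lipschitz instances, and hence the randomized lower bound $\Omega(t^{-1/2})$ for every $\gamma$. ∎

**Remark 6.1.** Examples 1 and 3 of [1], the ellipsoidal square root and the negative entropy, are bounded. Example 2 is $f(x)=\|x\|^2/x(1)$ on $[0,1]\times[-1,1]$, with $x^*=0$ and $f^*=0$. It satisfies
$$H_f(\lambda)\le1+\frac1{\lambda e(1)},$$
which is the threshold growth in Corollary 6.1. Since $\|x\|\le f(x)$, Theorem 3.2 gives $\|x_t-x^*\|=\mathcal O(1/\sqrt t)$ along the whole sequence. The corresponding result for SGM [1, Theorem 7.1] is $\liminf_t\|x_t-x^*\|=0$.

**Open questions.** Under (3) with $\gamma=1$, the convex rates are $t^{-1/2}$, but our strongly convex bounds leave a gap between $1/t$ and $(\log t)/t$. The logarithm comes from the conversion (4); the bounds in terms of $H$ have no gap. For $\gamma>2$, we do not know whether randomization improves the expected error at every iterate from $t^{-1/\gamma}$ toward $t^{-2/(2+\gamma)}$.

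## 7 Conclusions

Damping the glide removes the subgradient growth assumption from the ergodic guarantee of [1]. Growth still governs the iterates themselves. A known profile bound suffices for their values to converge, and without one no deterministic method can guarantee this. The optimal deterministic rate is $\omega_t+\phi_t$. For convex functions it has the classical order $1/\sqrt t$ exactly when the profile is $\mathcal O(1/\lambda)$, which corresponds to inverse-square growth of the subgradients. All results concern exact oracles; the stochastic oracles of [1, Section 5] are not treated here.
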